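\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{x_{\mathrm b}}
\newcommand{\xo}{x_{\mathrm o}}
\newcommand{\ad}{\operatorname{ad}}

\title{The Limits of Sampling and Reshuffling for\\ Large-scale Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many data accesses are needed to minimize an average of $N$ hinge losses in dimension $d$ when the data do not fit in memory. The algorithm may mix full passes, freshly reshuffled passes and independent samples. It sees each example in full and has unlimited computing power. We prove that, for every polynomial memory bound and every $\delta>0$, inverse-polynomial accuracy requires $Nd^{1/2-\delta}$ accesses on data sets of polynomial size. For separable data with inverse-polynomial margin $\gamma$, the complexity is $N\min\{\gamma^{-2/3},\sqrt d\}$ up to factors $d^{\delta}$, and passes in a fixed order attain it. The main tool is a new time--space lower bound: following $T$ pointers takes $\Omega(T)$ epochs even if every epoch has a new random order and sampling is allowed between epochs.
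\end{abstract}

\section{Introduction}

We prove lower bounds for stochastic methods applied to the regularized empirical risk
\begin{equation}\label{eq:P}
\min_{x\in\mathbb R^d}\ \Big\{P(x)=\frac1N\sum_{i=1}^N\max\{1-\ip{a_i}{x},0\}+R(x)\Big\},\qquad \|a_i\|_2\le1 .
\end{equation}
This is the linear support vector machine. When $a_i$ is the difference of two feature vectors, it is the pairwise ranking problem. We are interested in large $N$, so that the method must return to the data and cannot store them.

For smooth losses, SVRG \citep{JZ} shows that alternating full passes with random samples can be much faster than using either alone. In \citet{Huang}, this scheme is combined with randomized smoothing \citep{DBW}. The aim is to solve nonsmooth problems such as \eqref{eq:P} with logarithmically many full passes, $O(1/\epsilon)$ samples and no per-example storage. The bounds stated there cannot hold in general. With the best smoothing radius, the corollary for the Euclidean ball would give $\tilde O(N+d^{1/4}/\epsilon)$ subgradients, which for $N=1$ and $\epsilon\asymp d^{-1/2}$ is below the lower bound of \citet{NY}. The question behind that paper remains: how much can a low-memory method gain by mixing passes with random access?

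Oracle lower bounds do not answer it. In \citet{WS}, finite sums are treated with subgradient and proximal oracles, in dimension larger than $N$. In \citet{BJLLS}, a bound of $\tilde\Omega(\sqrt d)$ rounds is proved for parallel queries to a black-box function. In \citet{KS}, deterministic methods are shown to need $\tilde\Omega(\gamma^{-2/3})$ matrix--vector products to separate data of margin $\gamma$. A method for \eqref{eq:P}, however, reads the vectors $a_i$ themselves and may do anything with them. Only its memory limits it.

Streaming lower bounds do allow arbitrary processing. In \citet{DKS}, one-pass linear separation is shown to need quadratic memory. In \citet{AKZ}, $r$-pass linear programming in the plane is shown to need memory $\Omega(N^{1/2r})$. Multi-pass arguments typically divide the stream among players, often to embed pointer chasing \citep{NW93}. They extend to a random order that is drawn once and then repeated \citep{CCM}, because each example still belongs to a single player. Sampling and reshuffling destroy this property: an example is read next to different examples in every epoch.

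Much less is known once the order changes. For independent samples alone, time--space bounds are proved in \citet{RZ} and \citet{Dinur}. They already hold for parity, which a single pass computes, so they do not extend to methods that also make passes. For arbitrary data-independent access sequences, the best bounds we know for explicit decision problems are of order $N\log^2N$ \citep{BNS}. We know of no earlier bound of the form $N^{1+\Omega(1)}$ for an explicit decision problem under reshuffling, or under the mixed access of SVRG.

\subsection{Notations and Assumptions}

We write $[n]=\{1,\dots,n\}$. Logarithms are to base two, and $\tilde O$ hides logarithmic factors. The distance between probability laws is total variation. The data have \emph{margin} $\gamma$ if some unit vector $x$ satisfies $\ip{a_i}{x}\ge\gamma$ for all $i$. A \emph{separator} is any $x$ with $\ip{a_i}{x}>0$ for all $i$.

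\begin{assumption}[Access model]\label{as:model}
The $N$ records are stored in a uniformly random order. The algorithm has a state of $S$ bits, which determines whether it halts or performs one of the following operations:
\begin{enumerate}
\item[(i)] a \emph{scan}, which delivers all records in storage order;
\item[(ii)] a \emph{reshuffled pass}, which delivers all records in a new uniformly random order;
\item[(iii)] a \emph{sample}, which delivers one uniformly random record, independently of the past.
\end{enumerate}
Operations do not overlap. Each record arrives with its storage position. After each record, and at the end of each pass, the state is updated by an arbitrary randomized function. The output is a randomized function of the final state. The \emph{cost} is the worst-case number of records delivered.
\end{assumption}

A lower bound for a random storage order also holds for a worst-case order. We call $N$ accesses an \emph{epoch}.

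\subsection{Our contributions}

\begin{enumerate}
\item First, we show that following $T$ pointers takes $\Omega(T)$ epochs under Assumption~\ref{as:model} (Theorem~\ref{thm:pc}). For an explicit one-bit problem, this gives cost $N^{1+\Omega(\delta)}$ with memory $N^{1/2-\delta}$. The proof introduces a way of correlating the epochs that the algorithm cannot detect.
\item Second, we show that finding a separator with polynomial memory costs at least
\[
Nd^{-\delta}\min\big\{\gamma^{-2/3},\sqrt{d\log(1/\gamma)},d\big\}
\]
(Theorem~\ref{thm:sep}). Scans alone nearly match this for inverse-polynomial margins and for $\gamma\le2^{-d}$. In those ranges, sampling and reshuffling give no polynomial improvement in the worst case.
\item Third, we prove a lower bound in terms of accuracy (Theorem~\ref{thm:eps}). It shows that a guarantee $\tilde O(N)+C(d)/\epsilon$ requires $C(d)\ge d^{1/2-o(1)}$ for every polynomial-memory method in our model, however it exploits the hinge structure.
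\end{enumerate}

Section 2 describes the hard problem and states the results. Section 3 gives applications, and Section 4 concludes. The longer proofs are in the supplementary material.

\section{Main Results}

\subsection{Description of the Hard Problem}

A \emph{pointer problem} has $T$ tables. Each table has finitely many rows of $n$ entries. All entries $X_t(\alpha,j)$ and a starting value $u_1$ are independent and uniform on $[n]$. Fixed, known functions $\alpha_t$ select the rows, and
\[
u_{t+1}=X_t\big(\alpha_t(u_1,\dots,u_{t-1}),\,u_t\big),\qquad t\in[T].
\]
The entries used in this recursion are called \emph{true}. Every entry is one record $(t,\alpha,j,X_t(\alpha,j))$. There may be any fixed number of extra records, depending on $u_1$ and on independent randomness. As before, $N$ is the total number of records. The task is to guess $\sigma=(-1)^{u_{T+1}}$.

The obvious method waits for each true record in turn, and advances $O(1)$ steps per epoch on average. To rule out better methods, we must show that a true record leaves no useful trace when it is read before $u_t$ is known. In a fixed order this is standard. The record always arrives with the same companions, and a short message says little about a typical one of them. Under reshuffling it has no lasting companions.

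We supply them. While $u_t$ is hidden, we tie a set of other records to the true record, so that they arrive with it every time. Each epoch keeps its distribution, and only the correlation between epochs changes. That correlation is confined to one of many blocks of the table, and the algorithm does not know which. We show that it cannot notice the change, and that after the change $u_{t+1}$ is hidden. The step can be repeated with additive error.

\subsection{Lower Bounds}

\begin{thm}[Pointer chasing]\label{thm:pc}
Let $p,S\ge1$ be integers, let $T\ge100p$, and let $n=b^2$ for an even integer $b\ge ST^{27}$. Under Assumption~\ref{as:model}, an algorithm with $S$ bits and cost at most $pN$ guesses $\sigma$ with probability at most $0.6$.
\end{thm}

With one row per table and $S\le N^{1/2-\delta}$, we may take $T\asymp N^{\delta/28}$. This gives the superlinear bound announced above.

The next lemma turns records into examples. Each entry yields exactly one example. This is essential, since sampling would quickly find a pointer that had many copies.

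\begin{lem}[Embedding]\label{lem:emb}
Fix integers $r,c\ge1$, let $d$ be large, and put $\Lambda=d^{3/r}$. Let $2\le n\le d^c$, let $H\in[1,d]$, and let $J\ge1$ be an integer. There is a pointer problem with $T\ge JH$ tables, at most $n^r$ rows per table and one extra record, together with a map from its records to the unit ball of $\mathbb R^{d'}$, where $T\le d'\le\Lambda JH^2$. For all table contents the following hold.
\begin{enumerate}
\item[(i)] The resulting vectors have margin at least $4^{-J}H^{-3/2}/\Lambda$.
\item[(ii)] Let $a_0$ come from the extra record and $a_1,\dots,a_T$ from the true records. There are positive weights $c_t$ and a fixed coordinate $\xo$ such that $\sum_tc_t\ip{a_t}{x}=2^{-J-3}\sigma\xo$ for all $x$. If $J=1$, all weights equal one.
\end{enumerate}
The coordinates of the vectors are rationals of $O(J+\log d)$ bits.
\end{lem}

\begin{thm}[Separation]\label{thm:sep}
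For every $C\ge1$ and $\delta\in(0,1/2)$ there is $c_0$ such that the following holds for all large $d$, all $N\ge d^{c_0}$ and all $0<\gamma\le d^{-\delta}$. Suppose that an algorithm obeying Assumption~\ref{as:model} has $d^C$ bits and finds a separator with probability at least $2/3$ on every data set of $N$ examples with margin $\gamma$. Then its cost is at least
\[
Nd^{-\delta}\min\big\{\gamma^{-2/3},\ \sqrt{d\log(1/\gamma)},\ d\big\}.
\]
\end{thm}

\begin{thm}[Accuracy]\label{thm:eps}
For every $C\ge1$ and $\delta\in(0,1/2)$ there is $c_0$ such that the following holds for all large $d$, all $N\ge d^{c_0}$ and all $\epsilon$ with $d^{-1/4}\le N\epsilon\le d^{1/2-\delta}$. There is a radius $B$ such that, when $R$ is the indicator of $\{\|x\|_2\le B\}$, solving \eqref{eq:P} to error $\epsilon B$ with probability at least $2/3$, under Assumption~\ref{as:model} with $d^C$ bits, costs at least
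\[
d^{-\delta}\big(Nd/\epsilon^2\big)^{1/3}.
\]
\end{thm}

\subsection{Remarks}

We now compare Theorem~\ref{thm:sep} with methods that only scan. The rates in the next proposition are not new. The rate $\gamma^{-2/3}$ appears in other models in \citet{Ball} and \citet{KOS}. The rate $d\log N$ is due to \citet{Clarkson}, with a streaming version in \citet{AKZ}. We include a short proof of both in our model.

\begin{prop}\label{prop:up}
A separator can be found with probability at least $2/3$ in
\[
O\big(\min\{(\gamma^{-1}\log N)^{2/3},\ d\log N\}\big)
\]
scans. The memory is polynomial in $d$, $\log N$ and the bit length of the examples.
\end{prop}

For the middle range we use Theorems 1.1 and 7.4 of \citet{Liu}, which build on \citet{LS}. Consider a linear program with $N$ constraints, $d$ variables and a unit objective vector. Suppose its feasible set lies in a ball of radius $\rho_1$ and contains a ball of radius $\rho_0$ with known center. Their interior point method reaches error $\epsilon$ in $\tilde O(\sqrt d\log(N\rho_1^2/(\rho_0\epsilon)))$ scans, storing $\tilde O(d^2)$ numbers.

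Apply this with error $\gamma/2$ to maximizing $z$ subject to $\ip{a_i}{x}\ge z$, $\|x\|_\infty\le1$ and $-4\le z\le1$. The feasible set contains the ball of radius $1/2$ about $(0,-2)$. We obtain a separator in $\tilde O(\sqrt d\log(N/\gamma))$ scans, and hence the following.

\begin{cor}\label{cor:tight}
Fix $\delta>0$. Let the memory bound be a large enough polynomial in $d$, and let $N$ be a large enough polynomial given that bound. For inverse-polynomial $\gamma$, the optimal cost of finding a separator is $N\min\{\gamma^{-2/3},\sqrt d\}$ within a factor $d^{\delta}$. For $\gamma\le2^{-d}$ and examples of polynomial bit length, it is $Nd$ within the same factor. Scans alone attain both bounds.
\end{cor}

Theorem~\ref{thm:eps} addresses near-linear cost. Taking $N\epsilon=d^{1/2-3\delta}$ with $\delta$ small gives cost at least $Nd^{\delta}$. A guarantee $\tilde O(N)+C(d)/\epsilon$ therefore forces $C(d)\ge d^{1/2-2\delta}/2$.

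\section{Applications}

The first application is the ranking model used in the experiments of \citet{Huang}. It is \eqref{eq:P} with $R(x)=\lambda_1\|x\|_2^2+\lambda_2\|x\|_1$ and $a_i$ equal to the difference within the $i$-th ordered pair. Any vector is such a difference.

\begin{cor}
Fix $C\ge1$ and $\delta\in(0,1/2)$. Let $d$ be large, $N\ge d^{c_0}$ and $0\le\lambda_1,\lambda_2\le1/(4Nd^2)$. Solving the Lasso, ridge or elastic net ranking problem to error $1/(4N)$ with probability at least $2/3$, under Assumption~\ref{as:model} with $d^C$ bits, costs at least $Nd^{1/2-\delta}$.
\end{cor}

\begin{proof}
On data of margin $d^{-3/4}$, some $x$ of norm $d^{3/4}$ has zero loss, so $\min P\le1/(2N)$. The output then has $P(x)<1/N$, which makes it a separator. Apply Theorem~\ref{thm:sep}.
\end{proof}

Since $N$ can be any large polynomial, no such method has cost $\tilde O(Nd^{\beta})+\mathrm{poly}(d)\,\epsilon^{-\kappa}$ with $\beta<1/2$ and $\kappa<1$. In particular, there is no dimension-free linear rate per epoch. This covers SGD, random reshuffling, SVRG with any smoothing or momentum, and subsampled Newton methods, whenever their state has polynomially many bits in $d$.

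The second application is linear programming. The program in Section 2.3, solved to error $d^{-3/4}/2$, separates the same data. Thus stochastic access cannot lower the exponent $1/2$ in the pass count of interior point methods, even when all coefficients have $O(\log d)$ bits.

\section{Conclusion}

We have proved lower bounds for nonsmooth empirical risk minimization under the access patterns that stochastic methods use. They restrict only memory, and they are nearly tight for separation at inverse-polynomial margins.

Several questions remain. Our bounds do not cover methods that keep a number for every example, such as SAG and SDCA, or methods that choose adaptively which position to read. The exponent $c_0$ is large and grows with $C/\delta$. For intermediate margins there is a gap between $\sqrt{d\log(1/\gamma)}$ and $\min\{\sqrt d\log(1/\gamma),d\}$. We have not proved an upper bound matching Theorem~\ref{thm:eps}.

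\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:pc}}

We use two standard facts, as in \citet{BJKS}. If $Z_1,\dots,Z_k$ are independent and $M$ has $h$ bits, then $\sum_iI(Z_i;M)\le h$. By Pinsker's inequality, a joint law is within distance $\sqrt{I}$ of the product of its marginals, where $I$ is the mutual information.

\subsection{Reduction to slots}

Put $K=10T^3$. Time consists of $p$ cycles. A cycle has $4K$ \emph{sample rounds}, then one \emph{scan round}, then one \emph{shuffle round}. Every record has a \emph{fresh label} for each sample or shuffle round, and one \emph{storage label} used in all scan rounds. All labels are independent and uniform on $[K]$.

A scan or shuffle round has $K$ slots, and a record lies in the slot given by its label. A sample round has one slot, containing the records with label $1$. There are $m=6Kp\le T^4$ slots, numbered in time order. Write $\omega_j\subseteq[m]$ for the set of slots containing record $j$. Each slot belongs to $\omega_j$ with probability $1/K$.

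A \emph{slot algorithm} has states $M_0,\dots,M_m$ of $S'=S+1$ bits, with $M_0$ fixed. The state $M_s$ is any function of $s$, $M_{s-1}$, the records in slot $s$, all storage labels and an independent public random string.

\begin{lem}\label{lem:sim}
A slot algorithm can simulate any $S$-bit algorithm of cost at most $pN$, except with probability $4Km/N$.
\end{lem}

\begin{proof}
Sorting by labels and breaking ties with a public random permutation gives a uniform order. Use one tie-breaking permutation for all scan rounds and a new one for each shuffle round. Storage positions are then known functions of the storage labels. A round is skipped if its operation is not requested. The additional bit records whether the current round is in use.

By Chebyshev's inequality, a sample slot has at least $k=\lfloor N/(2K)\rfloor$ records, except with probability $4K/N$. Given its size, it is a uniform subset. Draw the pattern of coincidences of $k$ independent uniform indices, and assign uniformly chosen distinct records of the slot to the distinct indices. This yields $k$ independent uniform samples, which are supplied for as long as samples are requested.

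Since $4Kk\ge N$, a cycle supplies at least $N$ samples or a whole pass, unless the algorithm halts. So $p$ cycles suffice.
\end{proof}

Let $\theta_1,\dots,\theta_T$ be independent copies of the slot set of a record. Define the \emph{deadlines}
\[
\tau_0=1,\qquad \tau_t=\min\{s\in\theta_t\cup\{m+1\}:s\ge\tau_{t-1}\}.
\]

\begin{lem}\label{lem:dead}
$\Pr(\tau_T\le m)\le10p/T$.
\end{lem}

\begin{proof}
Fix a round, and let $t\ge1$ be the first index whose deadline does not precede it. For $k$ deadlines to fall in this round, the labels of $t,\dots,t+k-1$ must be nondecreasing. In a shuffle round these labels are fresh, so the expected number of deadlines is at most
\[
\sum_{k\ge1}\binom{K+k-1}{k}K^{-k}=(1-1/K)^{-K}-1\le2.
\]
The event that $t$ is the first index depends only on $\theta_1,\dots,\theta_t$. In a scan round the labels of $t+1,t+2,\dots$ are therefore still independent and uniform, and the expectation is at most $3$. In a sample round it is at most $\sum_{k\ge1}K^{-k}=1/(K-1)$. The total per cycle is at most $10$. Apply Markov's inequality.
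\end{proof}

\subsection{Guarded runs}

A \emph{guarded run at stage} $t\in[T+1]$ consists of tables $t,\dots,T$ with their labels, distributed as above, and a pair $(\Sigma,Y)$ independent of them. We think of $\Sigma$ as public and $Y$ as private, and require the following.
\begin{itemize}
\item $\Sigma$ determines $u_1,\dots,u_{t-1}$, and $(\Sigma,Y)$ determines $u_t$.
\item $\Sigma$ determines $\theta_1,\dots,\theta_{t-1}$, which are independent copies of the slot set of a record. Put $\tau=\tau_{t-1}$ and $\Theta=\theta_{t-1}\cap[1,\tau)$, with $\Theta=\emptyset$ when $t=1$.
\item $M_s$ is a function of $M_{s-1}$, $\Sigma$, the storage labels of tables $t,\dots,T$, and their records in slot $s$. It may also depend on $Y$, but only if $s\in\Theta$ or $s\ge\tau$.
\end{itemize}
The \emph{outcome} of the run is $(M_m,u_{T+1})$. Let $Z$ consist of $\Sigma$, tables $t,\dots,T$ with all their labels, and the states $M_{<\tau}$. The run is \emph{$\eta$-hiding} if $(u_t,Z)$ is within distance $\eta$ of $(U,Z)$, where $U$ is uniform on $[n]$ and independent of $Z$.

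\begin{lem}[Eliminating a table]\label{lem:step}
Let $\zeta=6p/K+3m^{5/2}\sqrt{S'/b}$. For every $\eta$-hiding run at stage $t\le T$, there is an $(\eta+\zeta)$-hiding run at stage $t+1$ whose outcome is within distance $\eta+\zeta$ of the original outcome.
\end{lem}

\begin{proof}
Write $u=u_t$. The true row of table $t$ is determined by $\Sigma$. Index its records by $j\in[n]$, with values $X_j$ and storage labels $\lambda_j$. Let $E$ consist of $\Sigma$ and all other records of tables $t,\dots,T$, with their labels. The values and labels of the true row are independent of $(E,Y)$. Split $[n]$ into $b$ blocks of size $b$.

\medskip\noindent\emph{Step 1: tying records together.}
Let $s_0$ be the first slot of the round containing $\tau$, or $m+1$ if $\tau=m+1$. Call the sample and shuffle rounds before $s_0$ \emph{early}. Let
\[
D=\{j\in[n]:\omega_j\cap\Theta\ne\emptyset\}.
\]
Let $z$ denote the early labels of the records in $[n]\setminus D$. Let $\Gamma$ consist of $E$, $X$, $D$ and all remaining labels of the row. Avoiding $\Theta$ is a separate condition on each label. So, given $(Y,\Gamma)$, the entries of $z$ are independent, and those of round $e$ are uniform on the set $A_e\subseteq[K]$ of labels that avoid $\Theta$.

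Put $\operatorname{next}(j)=\min\{s\in\omega_j\cup\{m+1\}:s\ge\tau\}$. The \emph{type} of $j$ is
\[
\big(\lambda_j,\ \omega_j\cap[s_0,\tau),\ \operatorname{next}(j)\big).
\]
Types are determined by $\Gamma$. The middle set has at most one element, so there are at most $K(m+1)^2$ types.

If $u\in D$, put $W=\{u\}$ and change nothing. Otherwise, call $j\ne u$ a \emph{candidate} if it lies in the block of $u$, $j\notin D$ and $\lambda_j=\lambda_u$. Let $W$ contain $u$ and, independently with probability $1/K$, each candidate having the type of $u$. Define
\[
\Gamma_0=(E,Y,X,D,\text{ all labels of }D,\text{ all storage labels}).
\]
Given $\Gamma_0$, $u$ and the type of $u$, the candidates belong to $W$ independently with a common probability $\rho\le1/K$. This probability is determined by $\Sigma$ and the type of $u$.

To \emph{tie} an early round $e$, keep the label $c$ of $u$ and give it to every member of $W$. Give each candidate outside $W$ an independent label with law
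\[
\frac{\mathrm{Unif}(A_e)-\rho\,\delta_c}{1-\rho},
\]
where $\delta_c$ is the point mass at $c$. This is a probability law because $\rho\le1/|A_e|$. Leave all other labels unchanged. Averaging over the membership of each candidate shows:
\begin{quote}
($*$) Given $\Gamma_0$ and $u$, the labels of $[n]\setminus D$ in one tied round $e$ are independent and uniform on $A_e$.
\end{quote}

We consider four experiments. In $\PP$ the labels are unchanged, and in $\QQ$ all early rounds are tied. The experiments $\PP^\circ$ and $\QQ^\circ$ are the same, except that the index $u$ in the construction is an independent uniform index. The state updates use $Y$ in all four. Put
\[
V=(u,\Gamma,W,M_{<\tau}).
\]
Under $\PP$ and $\PP^\circ$, the variable $V$ is obtained from $(u,Z)$ by the same randomized map. Hence
\begin{equation}\label{eq:eta}
\text{the laws of $V$ under $\PP$ and $\PP^\circ$ are within distance $\eta$.}
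\end{equation}

\medskip\noindent\emph{Step 2: the likelihood ratio does not involve $Y$.}
Fix $(Y,u,\Gamma,W)$ and a state sequence $\mu$. In each experiment, the conditional probability of early labels $z$ together with $M_{<\tau}=\mu$ has the form
\[
\chi_1(Y,\Gamma,\mu)\;\chi_2(z,\Gamma,\mu)\;\pi(z\mid u,\Gamma,W).
\]
The indicator $\chi_1$ checks the transitions at slots in $\Theta$. It does not involve $z$, because these slots contain no record of $[n]\setminus D$. The indicator $\chi_2$ checks the other transitions before $\tau$, which do not use $Y$. The factor $\pi$ is the untied or the tied law of $z$.

The factor $\chi_1$ cancels in ratios, and the untied law has full support. Tying does not change the law of $(Y,u,\Gamma,W)$. It follows that, on $(Y,V)$, both $d\QQ/d\PP$ and $d\QQ^\circ/d\PP^\circ$ equal one function $\mathcal L(V)$. It also follows that the conditional law of $z$ given $(Y,V)$ depends only on $V$, and is the same under $\QQ$ and $\QQ^\circ$.

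\medskip\noindent\emph{Step 3: tying at an independent index is not noticed.}
We claim that the laws of $V$ under $\PP^\circ$ and $\QQ^\circ$ are within distance
\[
\zeta_1=m\sqrt{S'/b}.
\]
Fix an early round $e$ with $m_e$ slots. Leave the early rounds before $e$ untied and tie those after $e$. We compare tying round $e$ with not tying it.

Condition on $\Gamma_0$ and the states before round $e$. Given $\Gamma_0$, these states depend only on untied early labels, so they are independent of $\Gamma_1=(u,\Gamma,W)$. Let $k$ be the block of $u$, let $z_{e,i}$ be the round-$e$ labels in block $i$ outside $D$, and let $\Pi$ be the states of round $e$.

Suppose round $e$ is tied. By ($*$), the variables $z_{e,1},\dots,z_{e,b}$ have their untied joint law and are independent of the uniform index $k$. So $\Pi$ has its untied law and is independent of $k$. Given $k$ and $z_{e,k}$, the labels of the other blocks are independent of $\Gamma_1$. Therefore
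\[
I(\Pi;\Gamma_1)=I(\Pi;\Gamma_1\mid k)\le I(\Pi;z_{e,k}\mid k)=\frac1b\sum_{i=1}^bI(\Pi;z_{e,i})\le\frac{m_eS'}{b}.
\]
If round $e$ is untied, $\Pi$ is independent of $\Gamma_1$. The two laws of $(\Pi,\Gamma_1)$ are thus within distance $\sqrt{m_eS'/b}$. Given $(\Gamma_0,\Gamma_1)$, the labels of different early rounds are independent, so the later states are generated in the same way in both cases. Summing over $e$ proves the claim.

Combining the claim with \eqref{eq:eta} gives
\[
\E_{\PP}\min\{1,\mathcal L\}\ge\E_{\PP^\circ}\min\{1,\mathcal L\}-\eta\ge1-\zeta_1-\eta .
\]
So the laws of $(Y,V)$ under $\PP$ and $\QQ$ are within distance $\eta+\zeta_1$. The outcome is a function of $(Y,V)$, because $\Gamma$ determines the contents of all slots from $\tau$ on. This proves the assertion about outcomes.

\medskip\noindent\emph{Step 4: the new guarded run.}
In experiment $\QQ$, let $Y'=(X_j)_{j\in W}$. Let $\Sigma'$ consist of $\Sigma$, $Y$, $W$, all labels of table $t$ after tying, and all its values other than $Y'$. This pair is independent of the later tables and determines $u_{t+1}=X_u$.

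Put $\theta_t=\omega_u$. The labels of $u$ were never changed, so $\theta_t$ has the required law and is independent of $\Sigma$. The new deadline is $\tau'=\operatorname{next}(u)$, and $\Theta'=\omega_u\cap[1,\tau')$.

The members of $W$ share their type and their early labels. Before $\tau'$ they therefore occupy exactly the slots $\Theta'$, and no other slot before $\tau'$ uses $Y'$. Thus $\QQ$ is a guarded run at stage $t+1$.

\medskip\noindent\emph{Step 5: the new run is hiding.}
Suppose $u\notin D$. Given $\Sigma'$ and the later tables with their labels, $Y'$ is uniform on $[n]^W$. Given $M_{<\tau'}$ as well, it is uniform on the set $\mathcal A$ of assignments consistent with the transitions at the slots $\Theta'$. Since $\Theta'\subseteq[1,\tau)\setminus\Theta$, these transitions do not use $Y$. Hence $\mathcal A$ is a function of $(V,z)$.

Let $\Delta(V,z)$ be the distance from uniform of coordinate $u$ of a uniform element of $\mathcal A$. Put $\Delta=1$ if $u\in D$. The new run is $\E_{\QQ}\Delta$-hiding.

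By Step 2, the function $h(V)=\E[1-\Delta\mid V]\in[0,1]$ is the same under $\QQ$ and $\QQ^\circ$. Set $h=0$ where $\mathcal L=0$. By \eqref{eq:eta} and Step 3,
\[
\E_{\QQ}h\ge\E_{\PP}\big[\min\{1,\mathcal L\}h\big]\ge\E_{\PP^\circ}\big[\min\{1,\mathcal L\}h\big]-\eta\ge\E_{\QQ^\circ}h-\zeta_1-\eta .
\]
Thus $\E_{\QQ}\Delta\le\E_{\QQ^\circ}\Delta+\zeta_1+\eta$. Note that $\eta$ is paid only once.

It remains to work in $\QQ^\circ$. There $\Pr(u\in D)\le\E|\Theta|/K\le m/K^2=6p/K$. For $u\notin D$, let $v$ be the number of records outside $D$ that share the block and the type of $u$, including $u$. Given $(Y,\Gamma)$, a possible pair $(u,W)$ has probability
\[
n^{-1}K^{-(|W|-1)}(1-1/K)^{v-|W|}.
\]
Both this expression and the tied law of $z$ are the same for every $u\in W$. So $u$ is uniform on $W$ given $(Y,\Gamma,W,z)$, and these variables determine the states.

Condition on $Y$, $E$, $W$, all labels and the values outside $W$. The values in $W$ are independent and uniform, and their law given $M_{<\tau}$ is uniform on $\mathcal A$. These states have at most $mS'$ bits. The two information facts and Jensen's inequality bound the conditional expectation of $\Delta$ by $\sqrt{mS'/|W|}$.

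Finally, $|W|-1$ is binomial with parameters $v-1$ and $1/K$, so $\E[1/|W|\mid u,\Gamma]\le K/v$. Within a block, each type contributes at most $1$ to the sum of $1/v$ over $u\notin D$. Hence $\E[\mathbf 1_{u\notin D}/|W|]\le K^2(m+1)^2/b$, and
\[
\E_{\QQ^\circ}\Delta\le6p/K+K(m+1)\sqrt{mS'/b}.
\]
Since $K\le m$, adding $\zeta_1$ gives at most $\zeta$.
\end{proof}

\subsection{Completing the proof}

A slot algorithm is a $0$-hiding run at stage $1$. Take $Y=u_1$, and let $\Sigma$ contain the public string and the labels and independent randomness of the extra records. Every slot may use $Y$, because $\tau_0=1$.

Apply Lemma~\ref{lem:step} $T$ times. The final run is $T\zeta$-hiding, and its outcome is within distance $\sum_{t\le T}t\zeta$ of the original one. In that run, $Z$ determines whether $\tau_T=m+1$, and on this event $Z$ contains $M_m$. Since $n$ is even, its guess is correct with probability at most $\frac12+\frac12\Pr(\tau_T\le m)+T\zeta$.

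By Lemmas~\ref{lem:sim} and~\ref{lem:dead}, the original algorithm succeeds with probability at most
\[
\frac12+\frac{5p}{T}+2T^2\zeta+\frac{4Km}{N}.
\]
Here $5p/T\le0.05$, $2T^2\zeta\le0.012+6\sqrt2\,T^{-3/2}\le0.021$, and $4Km/N\le40T^{-47}$. The sum is below $0.6$. \qed

\section{Proof of Lemma~\ref{lem:emb}}

Each example says that if one linear form is large, then the next must be large. The forms of false records overlap with the true ones, so the inequalities need slack. We take this slack from variables higher in a tree, which makes it cancel along the true path. Overlaps are controlled by polynomial designs, as in \citet{NW94}.

\paragraph{Tables.}
Let $q=O(\log d)$ be a power of two with $q\ge(r+1)\log n$. Let $L_0$ be the least power of two that is at least $\max\{8q,H^{1/r}\}$. Put $L_j=(4q)^jL_0$ for $0\le j\le r$, and $L_{-1}=2$. Then $L_j\ge4qL_{j-1}$ for $0\le j\le r$. Let $\mathbb F_j$ be the field with $L_j$ elements. Assign distinct polynomials $f_\ell$ of degree less than $q$ over $\mathbb F_j$ to the tuples $\ell\in[n]^{j+1}$.

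Take $J$ ordered trees of depth $r$, in which a node of depth $j<r$ has children indexed by $\mathbb F_j$. Let $T_0$ be the size of one tree and $T=JT_0$. List the nodes $\nu_1,\dots,\nu_T$ in preorder, tree after tree.

A \emph{key} of a node of depth $j$ is a tuple $\ell=(\ell_0,\dots,\ell_j)\in[n]^{j+1}$, with one entry for each node on its path from the root. Table $t$ has one entry for each key of $\nu_t$, lying in row $(\ell_0,\dots,\ell_{j-1})$ at position $\ell_j$. The \emph{true key} of a node assigns $u_{t'}$ to each $\nu_{t'}$ on its path. This defines the functions $\alpha_t$.

Every proper ancestor of $\nu_{t+1}$ lies on the path of $\nu_t$. A key $\ell$ of $\nu_t$ and a value $v$ therefore give a key $\ell^+$ of $\nu_{t+1}$: keep the entries of those ancestors and append $v$. A true record gives the next true key.

\paragraph{Vectors.}
There are two special coordinates, $\xb$ and $\xo$. There is also a coordinate for each string $(i;k_0,h_0;\dots;k_j,h_j)$, where $i\in[J]$, $0\le j\le r$ and $k_l,h_l\in\mathbb F_l$. For a node $\nu=(i;k_0,\dots,k_{j-1})$ with key $\ell$, define the address
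\[
\ad(\nu,\ell)=\big(i;\,k_0,f_{(\ell_0)}(k_0);\,\dots;\,k_{j-1},f_{(\ell_0,\dots,\ell_{j-1})}(k_{j-1})\big).
\]
A root has address $(i)$, and we read $x[(i)]$ as $\xb$. Put
\[
\phi_{\nu,\ell}(x)=\frac1{L_j}\sum_{k\in\mathbb F_j}x\big[\ad(\nu,\ell);\,k,f_\ell(k)\big].
\]
Consider the record of table $t$ with key $\ell$ and value $v$, where $\nu=\nu_t$ has depth $j$. Associate with it the linear form
\[
g=\psi-\kappa\,\phi_{\nu,\ell}+\frac{x[\ad(\nu,\ell)]}{L_{j-1}},\qquad
\psi=\begin{cases}
\phi_{\nu_{t+1},\ell^+}&\text{if $\nu_{t+1}$ is in the same tree,}\\
\frac12\phi_{\nu_{t+1},\ell^+}&\text{if $\nu_{t+1}$ is a root,}\\
\frac14(\xb+(-1)^v\xo)&\text{if }t=T.
\end{cases}
\]
Here $\kappa=1$ if $\nu$ is a leaf and $\kappa=2$ otherwise. The extra record has the form $g_0=\phi_{\nu_1,(u_1)}-\xb$.

Let $c_0=1$, and let $c_t=2^{1-i}$ when $\nu_t$ is in tree $i$. Put $\xi=2^{-J-1}/\sum_{t=0}^Tc_t$, so that $\xi\ge2^{-J}/(6T_0)$. The vector of a record is defined by
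\[
\ip{a}{x}=\tfrac14\big(g(x)+\xi\xb\big).
\]
Then $\|a\|_2\le\|a\|_1\le(1+2+\frac12+\xi)/4\le1$, and the coordinates have the stated bit length.

\paragraph{Proof of (ii).}
Write $\phi_\nu$ for the form with the true key, and $g_t$ for the form of the true record of table $t$. If $\nu$ is internal, the address terms in the true forms of its children add up to exactly $\phi_\nu$.

Sum $g_t$ over tree $i$. A node $\nu$ other than the root contributes $\phi_\nu$ through its predecessor and $-\kappa\phi_\nu$ through itself. If it is internal, it contributes another $\phi_\nu$ through its children. These terms cancel. Let $\Phi_i$ be the true form $\phi$ of the $i$-th root, and put $\Phi_{J+1}=(\xb+\sigma\xo)/2$. What remains of the sum is
\[
\tfrac12\Phi_{i+1}-\Phi_i+\tfrac12\xb=\tfrac12(\Phi_{i+1}-\xb)-(\Phi_i-\xb).
\]
Telescoping gives $\sum_{t=0}^Tc_tg_t=2^{-J-1}(\sigma\xo-\xb)$. The terms $\xi\xb$ cancel the multiple of $\xb$, which proves (ii).

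\paragraph{Proof of (i).}
We assign an amplitude $A_\nu$ to each node. Write $A_\nu^-$ for the amplitude of its parent. For a root put $A_\nu=A_\nu^-=1$. For a node of depth $j$, put $B_\nu=A_\nu-A_\nu^-/L_{j-1}$. If it is internal, give its children, in order, the amplitudes
\[
B_\nu+A_\nu(1-k/L_j),\qquad k=0,\dots,L_j-1.
\]
The first child has amplitude $2A_\nu-A_\nu^-/L_{j-1}$. The $B$-value of a child equals the amplitude of its next sibling, and that of the last child equals $B_\nu$. A root has $B_\nu=1/2$. By induction on depth,
\[
\tfrac12\le B_\nu\le A_\nu\le2A_\nu^-\qquad\text{for every node }\nu.
\]

Define $x^*$ by $\xb^*=1$ and $\xo^*=\sigma$. Set the $L_j$ coordinates in each true form $\phi_\nu$ equal to $A_\nu$, and set all other coordinates to zero. Then $\phi_\nu(x^*)=A_\nu$, and the coordinate at the true address of $\nu$ equals $A_\nu^-$.

We check that $g(x^*)\ge0$ for every record. Clearly $g_0(x^*)=0$. A true record at an internal node gives $g(x^*)=0$, by the formula for the first child. At a leaf $\nu$, the relations between $B$-values give $\psi(x^*)=B_\nu$, so again $g(x^*)=0$. This includes the last leaf of a tree, where both sides equal $1/2$.

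Now let $\ell$ be a false key of $\nu$. We always have $\psi(x^*)\ge0$ and $x^*[\ad(\nu,\ell)]\ge0$. If the address is not the true one, then $\phi_{\nu,\ell}(x^*)=0$ and we are done. If it is the true one, then $f_\ell$ agrees with the true polynomial at fewer than $q$ points, so
\[
\kappa\,\phi_{\nu,\ell}(x^*)\le\frac{2qA_\nu}{L_j}\le\frac{4qA_\nu^-}{L_j}\le\frac{A_\nu^-}{L_{j-1}}=\frac{x^*[\ad(\nu,\ell)]}{L_{j-1}}.
\]

Thus $\ip{a}{x^*}\ge\xi/4\ge2^{-J}/(24T_0)$ for all records, while $\|x^*\|_2^2\le2+4^rJT_0L_r$. The dimension satisfies $T\le d'\le3JT_0^2L_r^2$. For fixed $r$ we have $H\le T_0\le H\,\mathrm{polylog}(d)$ and $L_r\le d^{1/r}\mathrm{polylog}(d)$. Using $\sqrt J\le2^J$, the bounds on the margin and the dimension follow for large $d$. \qed

\section{Proofs of Theorems~\ref{thm:sep} and~\ref{thm:eps}}

Take $r=\lceil12/\delta\rceil$, so that $\Lambda\le d^{\delta/4}$, and take $n=b^2$ with $b=2\lceil d^{C+27}\rceil$. All instances below fit in dimension $d$. Hence $T\le d$, and Theorem~\ref{thm:pc} applies with $p=\lfloor T/100\rfloor$ once $T\ge100$. The instances have at most $2dn^{r+1}$ records, which determines the exponent in the condition on $N$. We pad to exactly $N$ records by repeating an extra record.

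\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If $\gamma\ge d^{-4}$, take
\[
J=1,\qquad H=\min\big\{(4\Lambda\gamma)^{-2/3},\sqrt{d/\Lambda}\big\}.
\]
Otherwise take
\[
J=\big\lfloor\min\{\tfrac14\log(1/\gamma),\,d/\Lambda\}\big\rfloor,\qquad H=\sqrt{d/(\Lambda J)}.
\]
In both cases $H\ge1$ and $\Lambda JH^2\le d$. The margin is at least $\gamma$. In the second case this follows from $4^{-J}\ge\sqrt\gamma$ and $\Lambda H^{3/2}\le d\le\gamma^{-1/2}$.

Let $\Psi$ be the minimum in the theorem. Then $T\ge JH\ge\Psi/(6\Lambda\sqrt{\log d})$, which tends to infinity. So $p\ge d^{-\delta}\Psi$ for large $d$. By Lemma~\ref{lem:emb}(ii), every separator has $\sigma\xo>0$. An algorithm of cost at most $pN$ would therefore guess $\sigma$ with probability at least $2/3$, contradicting Theorem~\ref{thm:pc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Take
\[
J=1,\qquad H=\frac1{25\Lambda}\Big(\frac{\sqrt d}{N\epsilon}\Big)^{2/3},\qquad k=\Big\lfloor\frac d{\Lambda H^2}\Big\rfloor,\qquad B=4\Lambda H^{3/2}\sqrt k .
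\]
The range of $N\epsilon$ ensures that $k\ge1$ and $H\to\infty$. Place $k$ independent instances on disjoint coordinates. By Lemma~\ref{lem:emb}(i), the optimal value over the ball of radius $B$ is zero.

Suppose the cost is at most $pN$. Apply Theorem~\ref{thm:pc} to each instance, treating the others as extra records. Each instance has $\sigma\xo\le0$ with probability at least $0.4$. So at least $k/20$ instances have this property with probability at least $0.35/0.95>1/3$.

In such an instance, Lemma~\ref{lem:emb}(ii) shows that the hinge losses sum to at least $\sum_{t=0}^T(1-\ip{a_t}{x})\ge H$. On the above event, using $k\ge d/(2\Lambda H^2)$,
\[
\frac{P(x)}{B}\ge\frac{\sqrt k}{80\Lambda N\sqrt H}\ge\frac{\sqrt d}{80\sqrt2\,N(\Lambda H)^{3/2}}=\frac{125}{80\sqrt2}\,\epsilon>\epsilon .
\]
The cost must therefore exceed $pN\ge N\lfloor H/100\rfloor\ge d^{-\delta}(Nd/\epsilon^2)^{1/3}$.
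\end{proof}

\section{Proof of Proposition~\ref{prop:up}}

We run the reweighting scheme of \citet{Clarkson} for an even number $T$ of rounds, keeping a growing set of examples. Say that $x$ \emph{violates} $a$ if $\ip ax<1$. The weight of an example is $2^h$, where $h$ is the number of earlier iterates that violate it. Weights are recomputed from the stored iterates.

Round $t$ uses two scans. The first draws $10dT$ independent examples in proportion to their weights and stores them. Let $x_t$ be the point of least norm that violates no stored example. The second scan stores an example minimizing $\ip{a}{x_t}$ and records $v_t=\max_i(1-\ip{a_i}{x_t})_+$.

A least-norm solution is determined by at most $d$ constraints. By symmetry, one further weighted sample is violated by $x_t$ with probability at most $d/(10dT+1)$. The expected final total weight is thus at most $e^{0.1}N$. With probability at least $2/3$ it is at most $4N$, and then every example is violated by at most $h_0=\log(4N)$ iterates.

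If $T>dh_0$, some $x_t$ satisfies all of the at most $d$ constraints that determine the overall least-norm solution. Its norm is no larger than the norm of that solution, so the two points coincide and $v_t=0$.

For the other bound, let $x_{T+1}$ be the least-norm solution for the final stored set. The feasible sets are nested, so
\[
\|x_{t+1}\|_2^2-\|x_t\|_2^2\ge\|x_{t+1}-x_t\|_2^2\ge v_t^2 .
\]
All these points have norm at most $1/\gamma$, so $\sum_tv_t^2\le\gamma^{-2}$. The $T/2$ smallest values $v_t$ are at most $\sqrt{2/T}/\gamma$. The average $\bar x$ of the corresponding iterates satisfies
\[
\ip{a_i}{\bar x}\ge1-h_0(2/T)^{3/2}/\gamma\qquad\text{for all }i,
\]
which is positive once $T>2(h_0/\gamma)^{2/3}$. Choose the smaller of the two values of $T$. The algorithm stores $O(dT^2)=O(d^3\log^2N)$ examples. \qed

\end{document}
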